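\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\x{{\mathbf{x}}}
\def\y{{\mathbf{y}}}
\def\z{{\mathbf{z}}}
\def\bu{{\mathbf{u}}}
\def\bv{{\mathbf{v}}}
\def\br{{\mathbf{r}}}
\def\A{{\mathbf{A}}}
\def\B{{\mathbf{B}}}
\def\bG{{\mathbf{G}}}
\def\I{{\mathbf{I}}}
\def\Q{{\mathbf{Q}}}
\def\R{{\mathbf{R}}}
\def\T{{\mathbf{T}}}
\def\W{{\mathbf{W}}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator{\trace}{Tr}

\title{A Short Proof of Linear Convergence\\ of Frank-Wolfe Methods for Tyler's M-estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

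\begin{abstract}
Danon and Garber introduced three Frank-Wolfe variants for computing Tyler's M-estimator. Their main theorem states that the two variants with away-steps converge linearly, provided that every half of the data spans the space. It rests on a Polyak-{\L}ojasiewicz (PL) inequality, which they obtain by bounding second derivatives along geodesics. We give a short proof in which the PL inequality follows from three elementary estimates on a single sum of variances. The argument uses no geodesics and no second derivatives, and it gives an explicit constant. It needs only the standard condition for existence and uniqueness of the estimator, so the spanning assumption can be dropped. The same proof shows that the variant without away-steps converges linearly too.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\x_1,\dots,\x_n$ be unit vectors in $\reals^p$, $p\geq 2$. Tyler's M-estimator (TME) \cite{Tyler} of their scatter is a positive definite solution $\Q^*$ of
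\begin{align}\label{eq:TME}
\frac{p}{n}\sum_{i=1}^n\frac{\x_i\x_i^{\top}}{\x_i^{\top}\Q^{*-1}\x_i} = \Q^*.
\end{align}
Rescaling a data-point leaves the equation unchanged, so unit length is no restriction. Our only hypothesis, in force in all statements below, is the classical one.

\begin{assumption}\label{ass:TME}
For every subspace $\mL\subset\reals^p$ with $0<\dim\mL<p$, the number $N(\mL)$ of indices $i$ with $\x_i\in\mL$ is smaller than $\frac{n}{p}\dim\mL$.
\end{assumption}

In particular, the data span $\reals^p$. Writing $\mS_{p+}$ for the set of positive definite $p\times p$ matrices of trace $p$, the TME can be found by solving
\begin{align}\label{eq:prob}
\min_{\Q\in\mS_{p+}}\Big\{f(\Q) := \frac{p}{n}\sum_{i=1}^n\log(\x_i^{\top}\Q^{-1}\x_i) + \log\det\Q\Big\}.
\end{align}
Indeed, $f(c\Q)=f(\Q)$ for all $c>0$, so a solution of \eqref{eq:prob} minimizes $f$ over the open cone $\Q\succ0$. It is therefore a zero of
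\begin{align}\label{eq:grad}
\nabla f(\Q) = \Q^{-1}-\frac{p}{n}\sum_{i=1}^n\frac{\Q^{-1}\x_i\x_i^{\top}\Q^{-1}}{\x_i^{\top}\Q^{-1}\x_i},
\end{align}
which is what Eq.~\eqref{eq:TME} asks. The following facts are classical. We include a proof in the appendix to keep the paper self-contained.

\begin{theorem}[see \cite{AMR,DPS,WZ}]\label{thm:exist}
The level sets $\{\Q\in\mS_{p+} ~|~ f(\Q)\leq c\}$ are compact. Problem \eqref{eq:prob} has exactly one solution $\Q^*$, and no other matrix in $\mS_{p+}$ satisfies Eq.~\eqref{eq:TME}.
\end{theorem}

The usual way to compute $\Q^*$ is to iterate Eq.~\eqref{eq:TME}. Franks and Moitra \cite{FM} proved a linear rate for this iteration on samples from an elliptical distribution, by deriving strong geodesic convexity from quantum expansion. Lau and Ramachandran \cite{LR} extended their result to the optimal sample size. Cederberg \cite{Ced} gave a deterministic global rate for the iteration, and a linear rate for a regularized version.

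Danon and Garber \cite{DG} proposed three methods with cheaper, rank-one iterations: Frank-Wolfe (FW), Frank-Wolfe with away-steps (AFW), and a geodesic version of the latter (GAFW). They proved a sublinear rate for all three. Their main theorem \cite[Theorem 4]{DG} is a linear rate for AFW and GAFW, under the further assumption that $n\geq 2p$ and that any $n/2$ or more of the data-points span $\reals^p$. The difficult part is a Polyak-{\L}ojasiewicz (PL) inequality \cite[Theorem 5]{DG}. Their proof of it, inspired by \cite{FM}, normalizes determinants, joins $\Q$ to $\Q^*$ by a geodesic, and differentiates $f$ twice along this curve. It then bounds the second derivative by a fourth moment of the data, integrates twice, and uses compactness to control the length of the curve. We know of no later proof of their theorem.

Our purpose is to give a simpler one. We compare $\Q$ with $\Q^*$ directly, through one weighted sum of variances $E$. This sum equals an inner product with the gradient. It also dominates both the squared distance to $\Q^*$ and the error in function value. Eliminating $E$ and the distance gives the PL inequality. The resulting theorem is stronger than the original in three ways (see also Table \ref{table:res}):
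\begin{itemize}
\item It holds under Assumption \ref{ass:TME} alone. For example, any $n\geq p+1$ points in general position are covered.
\item The PL constant is explicit: $\rho=\sigma^2/(2p(\sigma+2h_0))$, where $h_0$ is the initial error and $\sigma\in(0,1]$ is a spectral gap of the data. The constant produced by the proof in \cite{DG} is recovered as well.
\item It applies to FW, for which \cite{DG} gives only a sublinear rate.
\end{itemize}

Several ingredients are known. The bound on the progress of one iteration is due to \cite{DG}, and we only shorten its proof by a change of coordinates. Passing from such a bound and a PL inequality to a linear rate is standard \cite{KNS}. Up to reparametrization, $\sigma$ is the spectral gap used in \cite{KLR,FM}. It is also the least eigenvalue of the Hessian at $\Q^*$ on traceless directions, and the reason for its positivity appears in D\"umbgen, Pauly and Schweizer \cite[Proposition 5.11]{DPS}; see also \cite[Theorem 2]{DNS}. From this positivity one could reach a PL inequality with an unspecified constant, by expanding $f$ and $\nabla f$ near $\Q^*$, excluding other stationary points, and using compactness on the rest of the level set. Our contribution is the direct argument of Section \ref{sec:linear}, which needs none of these steps and treats all $\Q\succ0$ at once.

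We write $\Vert\cdot\Vert_2$ and $\Vert\cdot\Vert_F$ for the spectral and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\kappa(\Q)=\lambda_{\max}(\Q)/\lambda_{\min}(\Q)$. For iterates $\Q_0,\Q_1,\dots$ we set
\begin{align*}
h_t = f(\Q_t)-f(\Q^*),\qquad \mK=\{\Q\in\mS_{p+} ~|~ f(\Q)\leq f(\Q_0)\},\qquad \kappa_0=\max_{\Q\in\mK}\kappa(\Q).
\end{align*}

\begin{table}[t]
\centering
\caption{Number of iterations that guarantees $h_t\leq\epsilon$, up to a factor depending only on the accuracy $\beta$ of the eigenvector computations. Here $\rho^{-1}=2p(\sigma+2h_0)/\sigma^2$.}\label{table:res}
\medskip
\begin{tabular}{|c|c|c|}
\hline
Variant & Linear rate in \cite{DG} & Theorem \ref{thm:linear} (Assumption \ref{ass:TME} only)\\ \hline
FW & none & $p^2\kappa_0^2\rho^{-1}\log(h_0/\epsilon)$\\ \hline
AFW & under the spanning assumption & $\kappa_0^2\rho^{-1}\log(h_0/\epsilon)$\\ \hline
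GAFW & under the spanning assumption & $\rho^{-1}\log(h_0/\epsilon)$\\ \hline
\end{tabular}
\end{table}

\section{The Frank-Wolfe Variants}\label{sec:alg}

Algorithm \ref{alg:fw} restates the three methods of \cite{DG}. We are concerned only with the number of iterations. For the cost of a single iteration see \cite[Theorem 2]{DG}.

\begin{algorithm}[h]
\caption{The Frank-Wolfe variants of Danon and Garber}\label{alg:fw}
\begin{algorithmic}
\State Input: $\Q_0\in\mS_{p+}$, $\beta\in[0,1)$
\For{$t=0,1,\dots$}
\State Find $\bv_t\in\reals^p$ with $\Vert\bv_t\Vert^2=p$ that obeys the rule of the chosen variant:
\begin{alignat*}{2}
-\bv_t^{\top}\nabla f(\Q_t)\bv_t &\geq -p(1-\beta)\lambda_{\min}(\nabla f(\Q_t)) \qquad&&\textrm{(FW)}\\
|\bv_t^{\top}\nabla f(\Q_t)\bv_t| &\geq p(1-\beta)\Vert\nabla f(\Q_t)\Vert_2 &&\textrm{(AFW)}\\
\frac{|\bv_t^{\top}\nabla f(\Q_t)\bv_t|}{\bv_t^{\top}\Q_t^{-1}\bv_t} &\geq (1-\beta)\Vert\Q_t^{1/2}\nabla f(\Q_t)\Q_t^{1/2}\Vert_2 \qquad&&\textrm{(GAFW)}
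\end{alignat*}
\State $\mu_t \gets \dfrac{-\bv_t^{\top}\nabla f(\Q_t)\bv_t}{(\bv_t^{\top}\Q_t^{-1}\bv_t)^2-\bv_t^{\top}\nabla f(\Q_t)\bv_t}$
\State $\Q_{t+1}\gets(1-\mu_t)\Q_t+\mu_t\bv_t\bv_t^{\top}$
\EndFor
\end{algorithmic}
\end{algorithm}

For $\Q\succ0$ define the unit vectors $\y_i=\y_i(\Q):=\Q^{-1/2}\x_i/\Vert\Q^{-1/2}\x_i\Vert$. By Eq.~\eqref{eq:grad}, the matrix called the \textit{geodesic gradient} in \cite{FM,DG} is
\begin{align}\label{eq:G}
\bG(\Q):=\Q^{1/2}\nabla f(\Q)\Q^{1/2}=\I-\frac{p}{n}\sum_{i=1}^n\y_i\y_i^{\top}.
\end{align}
It has trace zero, it is unchanged when $\Q$ is rescaled, and $\bG(\Q)\prec\I$ because the data span $\reals^p$. Substitution into the definition of $f$ gives, for every $\B\succ0$,
\begin{align}\label{eq:change}
f(\Q^{1/2}\B^{-1}\Q^{1/2})-f(\Q)=\frac{p}{n}\sum_{i=1}^n\log(\y_i^{\top}\B\y_i)-\log\det\B.
\end{align}
To describe an iteration in these coordinates, put
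\begin{align*}
\bG_t=\bG(\Q_t),\qquad b_t=\bv_t^{\top}\Q_t^{-1}\bv_t,\qquad \bu_t=\frac{\Q_t^{-1/2}\bv_t}{\sqrt{b_t}},\qquad L_t=\bu_t^{\top}\bG_t\bu_t=\frac{\bv_t^{\top}\nabla f(\Q_t)\bv_t}{b_t}.
\end{align*}

\begin{lemma}[Feasibility]\label{lem:feas}
The iterates of Algorithm \ref{alg:fw} are well defined and lie in $\mS_{p+}$. Moreover, $L_t<1$ and $\Q_{t+1}$ is a positive multiple of $\Q_t^{1/2}(\I-L_t\bu_t\bu_t^{\top})\Q_t^{1/2}$.
\end{lemma}
\begin{proof}
Suppose $\Q_t\in\mS_{p+}$. As $\bu_t$ is a unit vector and $\bG_t\prec\I$, we have $L_t<1\leq p/\lambda_{\max}(\Q_t)\leq b_t$. Hence $\mu_t=-L_t/(b_t-L_t)$ is defined, and
\begin{align*}
\Q_{t+1}=\frac{b_t\Q_t-L_t\bv_t\bv_t^{\top}}{b_t-L_t}=\frac{b_t}{b_t-L_t}\,\Q_t^{1/2}(\I-L_t\bu_t\bu_t^{\top})\Q_t^{1/2}.
\end{align*}
The first expression has trace $p$, and the second is positive definite.
\end{proof}

The three rules enter the analysis only through the next lemma.

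\begin{lemma}\label{lem:rules}
Let $\ell_t=|L_t|/(1-\beta)$. A GAFW step satisfies $\Vert\bG_t\Vert_2\leq\ell_t$, and an AFW step satisfies $\Vert\bG_t\Vert_2\leq\kappa(\Q_t)\ell_t$. A FW step satisfies $-\lambda_{\min}(\bG_t)\leq\kappa(\Q_t)\ell_t$ and $\Vert\bG_t\Vert_2\leq(p-1)\kappa(\Q_t)\ell_t$.
\end{lemma}
\begin{proof}
For GAFW this is the rule itself. Since $|\bv_t^{\top}\nabla f(\Q_t)\bv_t|=b_t|L_t|\leq p|L_t|/\lambda_{\min}(\Q_t)$, the AFW rule gives $\pm\nabla f(\Q_t)\preceq(\ell_t/\lambda_{\min}(\Q_t))\I$, and so $\pm\bG_t\preceq\kappa(\Q_t)\ell_t\I$. The FW rule gives the same inequalities with the minus sign only. Finally, $\trace\bG_t=0$ implies $\lambda_{\max}(\bG_t)\leq-(p-1)\lambda_{\min}(\bG_t)$.
\end{proof}

\section{Sublinear Convergence}\label{sec:sublin}

On the way to the main theorem we recover the sublinear rate with its original constants.

\begin{theorem}[{\cite[Theorem 3]{DG}}]\label{thm:sublin}
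Let $\Lambda=\max_{\Q\in\mK}\lambda_{\max}(\Q)$ for GAFW, and $\Lambda=\max_{\Q\in\mK}\lambda_{\max}(\Q)\kappa(\Q)$ for FW and AFW. Given $\epsilon>0$, put $\tilde\epsilon=(1-\beta)\epsilon/\Lambda$. For every positive integer $t\geq4h_0(1+\tilde\epsilon^{-2})$ there is an iteration $\tau<t$ at which the residual
\begin{align*}
\R_\tau:=\Q_\tau-\frac{p}{n}\sum_{i=1}^n\frac{\x_i\x_i^{\top}}{\x_i^{\top}\Q_\tau^{-1}\x_i}
\end{align*}
satisfies $\lambda_{\min}(\R_\tau)\geq-\epsilon$ for FW, and $\Vert\R_\tau\Vert_2\leq\epsilon$ for AFW and GAFW.
\end{theorem}

The theorem follows by summing the next bound over the iterations, as we do in the appendix. Only the bound itself is needed for the linear rate.

\begin{lemma}[{\cite[Lemma 3]{DG}}]\label{lem:descent}
Every iteration satisfies $h_{t+1}\leq h_t-\frac14\min\{1,L_t^2\}$. In particular, all iterates lie in $\mK$.
\end{lemma}
\begin{proof}
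Write $L=L_t$, $\bu=\bu_t$, and apply Eq.~\eqref{eq:change} at $\Q_t$ with $\B=(\I-L\bu\bu^{\top})^{-1}=\I+\frac{L}{1-L}\bu\bu^{\top}$. By Eq.~\eqref{eq:G}, $\frac pn\sum_i(\bu^{\top}\y_i)^2=1-L$. Lemma \ref{lem:feas} and the inequality $\log(1+x)\leq x$ therefore give
\begin{align*}
h_{t+1}-h_t=\frac pn\sum_{i=1}^n\log\Big(1+\frac{L}{1-L}(\bu^{\top}\y_i)^2\Big)+\log(1-L)\leq L+\log(1-L).
\end{align*}
For either sign of $L$,
\begin{align*}
-L-\log(1-L)=\int_0^L\frac{s\,ds}{1-s}\geq\int_0^{|L|}\frac{s\,ds}{1+s}\geq\int_0^{\min\{1,|L|\}}\frac s2\,ds=\frac14\min\{1,L^2\}. &\qedhere
\end{align*}
\end{proof}

\section{Linear Convergence of FW, AFW and GAFW}\label{sec:linear}

Let $\z_i:=\y_i(\Q^*)$. Since $\bG(\Q^*)=0$, these unit vectors satisfy
\begin{align}\label{eq:iso}
\frac pn\sum_{i=1}^n\z_i\z_i^{\top}=\I.
\end{align}
The rate is governed by how far they are from all being eigenvectors of one non-scalar symmetric matrix. We measure this by
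\begin{align}\label{eq:sigma}
\sigma:=\min\Big\{\frac pn\sum_{i=1}^n\Vert\W\z_i-(\z_i^{\top}\W\z_i)\z_i\Vert^2 ~\Big|~ \W=\W^{\top},~\trace\W=0,~\Vert\W\Vert_F=1\Big\}.
\end{align}
Call $\rho>0$ a \textit{PL constant} if $\Vert\bG(\Q)\Vert_2^2\geq\rho\,(f(\Q)-f(\Q^*))$ for all $\Q\in\mK$. The following theorem contains Theorems 4 and 5 of \cite{DG}.

\begin{theorem}[Linear convergence]\label{thm:linear}
The number $\rho_0:=\frac{\sigma^2}{2p(\sigma+2h_0)}$ is a PL constant. Let $\theta=1$ for GAFW, $\theta=\kappa_0^{-1}$ for AFW, and $\theta=((p-1)\kappa_0)^{-1}$ for FW. Then, for every PL constant $\rho$,
\begin{align*}
\forall t\geq0:\qquad h_t\leq h_0\exp\Big(-\frac{(1-\beta)^2}{4}\,\theta^2\rho\,\big(t-\lceil4h_0\rceil\big)\Big).
\end{align*}
For $\rho=\rho_0$ the term $\lceil4h_0\rceil$ may be omitted.
\end{theorem}

The main step is an inequality valid on the whole positive definite cone.

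\begin{theorem}[Global Polyak-{\L}ojasiewicz-type inequality]\label{thm:PL}
For every $\Q\succ0$, the error $h=f(\Q)-f(\Q^*)$ satisfies
\begin{align*}
\Vert\bG(\Q)\Vert_F^2\geq\frac{\sigma^2h}{2(\sigma+2h)}.
\end{align*}
\end{theorem}

We first check that $\sigma$ is positive, by counting points in eigenspaces as in \cite{DPS}.

\begin{lemma}\label{lem:sigma}
$0<\sigma\leq1$.
\end{lemma}
\begin{proof}
Let $\W$ attain the minimum in \eqref{eq:sigma}. Then $\sigma\leq\frac pn\sum_i\Vert\W\z_i\Vert^2=1$ by Eq.~\eqref{eq:iso}. If $\sigma=0$, each $\z_i$ lies in one of the eigenspaces $\mL_1,\dots,\mL_m$ of $\W$. These are proper subspaces, because $\W$ is nonzero and traceless. Assumption \ref{ass:TME} then gives the contradiction $n=\sum_kN(\Q^{*1/2}\mL_k)<\frac np\sum_k\dim\mL_k=n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:PL}]
Let $\T=\Q^{-1/2}\Q^{*1/2}$ and $\A=\T^{\top}\T$, and rescale $\Q$ so that $\trace\A=p$. Write $\bG=\bG(\Q)$, $g=\Vert\bG\Vert_F$ and $d=\Vert\A-\I\Vert_F$, and let $a_1\geq\dots\geq a_p>0$ be the eigenvalues of $\A$. Define
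\begin{align*}
s_i=\z_i^{\top}\A\z_i,\qquad\br_i=\A\z_i-s_i\z_i,\qquad E=\frac pn\sum_{i=1}^n\frac{\Vert\br_i\Vert^2}{s_i}.
\end{align*}
We claim that
\begin{align}\label{eq:three}
\textrm{(a)}~~E\leq gd,\qquad\qquad\textrm{(b)}~~\sigma d^2\leq a_1E,\qquad\qquad\textrm{(c)}~~a_ph\leq E.
\end{align}

(a) We have $\y_i(\Q)=\T\z_i/\sqrt{s_i}$, so $\Vert\br_i\Vert^2/s_i=\Vert\A\z_i\Vert^2/s_i-s_i=\Vert\T^{\top}\y_i(\Q)\Vert^2-s_i$. Summing with the help of Eqs.~\eqref{eq:G} and \eqref{eq:iso}, and using $\trace\bG=0$, we get
\begin{align*}
E=\langle\I-\bG,\T\T^{\top}\rangle-\trace\A=\langle\bG,\I-\T\T^{\top}\rangle\leq gd,
\end{align*}
since $\T\T^{\top}$ and $\A$ have the same eigenvalues.

(b) The vectors $\br_i$ do not change if $\A$ is replaced by the traceless matrix $\A-\I$. Hence $\sigma d^2\leq\frac pn\sum_i\Vert\br_i\Vert^2$, and this is at most $a_1E$ because $s_i\leq a_1$.

(c) Let $w_{i1},\dots,w_{ip}$ be the squared coordinates of $\z_i$ in an orthonormal eigenbasis of $\A$. They form a probability distribution under which $a_j$ has mean $s_i$ and variance $\Vert\br_i\Vert^2$. Also, $\frac pn\sum_iw_{ij}=1$ by Eq.~\eqref{eq:iso}. Apply Eq.~\eqref{eq:change} at $\Q^*$ with $\B=\A$, and then the inequality $\log\frac sa\leq\frac{s-a}{a}=\frac{s-a}{s}+\frac{(s-a)^2}{sa}$:
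\begin{align*}
h=\frac pn\sum_{i,j}w_{ij}\log\frac{s_i}{a_j}\leq\frac pn\sum_{i,j}w_{ij}\Big(\frac{s_i-a_j}{s_i}+\frac{(s_i-a_j)^2}{s_ia_p}\Big)=0+\frac{E}{a_p}.
\end{align*}

This proves \eqref{eq:three}. If $d=0$, then $\Q=\Q^*$ and $h=0$. Otherwise, substituting (a) into (b) and (c) gives
\begin{align}\label{eq:two}
\sigma d\leq a_1g,\qquad\qquad a_ph\leq gd.
\end{align}
Every $a_j$ is within $d$ of $1$, so $a_1\leq a_p+2d$. Thus $\sigma dh\leq(a_p+2d)gh\leq g^2d+2dgh$. Dividing by $d$ and using $2g\leq\frac\sigma2+\frac{2g^2}{\sigma}$, we obtain
\begin{align*}
\sigma h\leq g^2+2gh\leq g^2+\frac{\sigma h}{2}+\frac{2g^2h}{\sigma},
\end{align*}
which rearranges to the stated inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
On $\mK$ the error is at most $h_0$, and always $\Vert\bG\Vert_F^2\leq p\Vert\bG\Vert_2^2$. So $\rho_0$ is a PL constant by Theorem \ref{thm:PL} and Lemma \ref{lem:sigma}.

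Now let $\rho$ be any PL constant and put $c=(1-\beta)^2\theta^2\rho$. The iterates lie in $\mK$, so Lemma \ref{lem:rules} gives $L_t^2\geq(1-\beta)^2\theta^2\Vert\bG_t\Vert_2^2\geq ch_t$. By Lemma \ref{lem:descent},
\begin{align*}
h_{t+1}\leq h_t-\tfrac14\min\{1,ch_t\}.
\end{align*}
An iteration with $ch_t>1$ lowers the error by at least $1/4$, so there are at most $4h_0$ of these. Every other iteration multiplies the error by at most $1-c/4\leq e^{-c/4}$, and the bound follows. For $\rho=\rho_0$ there are no iterations of the first kind, since $ch_t\leq\rho_0h_0\leq\sigma^2/(4p)<1$.
\end{proof}

\begin{remark}\label{rem:compare}
Multiplying the two inequalities in \eqref{eq:two} gives a second bound,
\begin{align}\label{eq:alt}
\Vert\bG(\Q)\Vert_2^2\geq\frac{\sigma}{p\,\kappa(\A)}\,\big(f(\Q)-f(\Q^*)\big).
\end{align}
Theorem 5 of \cite{DG} asserts only that some PL constant exists, but its proof yields a specific coefficient at each $\Q$. We verify in the appendix that the coefficient in \eqref{eq:alt} is at least $p^2/2$ times as large. Thus Theorem \ref{thm:linear} also gives the rate of \cite{DG} with the constant implicit in that proof.
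\end{remark}

\section{Conclusions}

The linear convergence of Frank-Wolfe methods for Tyler's M-estimator follows from applying the identity \eqref{eq:change} twice, each time with the inequality $\log x\leq x-1$. At the current iterate it gives the progress of a step. At the optimum it bounds the error by a sum of variances, which the gradient controls. Neither away-steps nor an additional assumption on the data is needed. We have not determined whether the dependence on $p$ and $\kappa_0$ in Table \ref{table:res} is tight.

\appendix

\section{Proofs Missing from Section \ref{sec:intro}}

\subsection{Proof of Theorem \ref{thm:exist}}

Compactness is proved by the standard coercivity argument; compare \cite{AMR,DPS,WZ}.

\begin{proof}
Suppose that a level set contains matrices $\Q_m$ with $\kappa(\Q_m)\to\infty$. Let $\lambda_{m,1}\geq\dots\geq\lambda_{m,p}$ be their eigenvalues. After passing to a subsequence, corresponding orthonormal eigenbases converge to a basis $\bu_1,\dots,\bu_p$. Let $\mL_k=\mathrm{span}(\bu_1,\dots,\bu_k)$, and let $k(i)$ be the largest $k$ with $\bu_k^{\top}\x_i\neq0$. Exactly $N(\mL_k)$ indices have $k(i)\leq k$. For some $\delta>0$ and all large $m$, we have $\x_i^{\top}\Q_m^{-1}\x_i\geq\delta/\lambda_{m,k(i)}$ for every $i$. Summation by parts gives
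\begin{align*}
f(\Q_m)-p\log\delta&\geq\sum_{k=1}^p\log\lambda_{m,k}-\frac pn\sum_{i=1}^n\log\lambda_{m,k(i)}\\
&=\sum_{k=1}^{p-1}\Big(k-\frac pnN(\mL_k)\Big)\log\frac{\lambda_{m,k}}{\lambda_{m,k+1}}\geq\frac1n\log\kappa(\Q_m),
\end{align*}
because $nk-pN(\mL_k)$ is a positive integer by Assumption \ref{ass:TME}. This contradicts the upper bound on $f(\Q_m)$, so $\kappa$ is bounded on the level set. As the trace is $p$, the eigenvalues are bounded and bounded away from zero there. By continuity of $f$ the level set is compact, and a minimizer $\Q^*$ exists.

Lemma \ref{lem:sigma} and the inequalities \eqref{eq:three} hold for any choice of minimizer $\Q^*$. If $\Q$ satisfies Eq.~\eqref{eq:TME}, then $g=0$, so (a) and (b) force $d=0$. Hence $\Q$ is a multiple of $\Q^*$, which proves both uniqueness claims.
\end{proof}

\section{Proofs Missing from Section \ref{sec:sublin}}

\subsection{Proof of Theorem \ref{thm:sublin}}

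\begin{proof}
Lemma \ref{lem:descent} gives $\sum_{\tau<t}\min\{1,L_\tau^2\}\leq4h_0$. So some $\tau<t$ has $\min\{1,L_\tau^2\}\leq\tilde\epsilon^2/(1+\tilde\epsilon^2)<1$. For this iteration $|L_\tau|\leq\tilde\epsilon$, that is, $\ell_\tau\leq\epsilon/\Lambda$. Since $\R_\tau=\Q_\tau^{1/2}\bG_\tau\Q_\tau^{1/2}$, Lemma \ref{lem:rules} yields $-\R_\tau\preceq\Lambda\ell_\tau\I\preceq\epsilon\I$ for FW, and $\pm\R_\tau\preceq\Lambda\ell_\tau\I\preceq\epsilon\I$ for AFW and GAFW.
\end{proof}

\section{Proofs Missing from Section \ref{sec:linear}}

\subsection{The comparison in Remark \ref{rem:compare}}

This computation is not used in any proof above. The coefficient obtained at $\Q$ in the proof of \cite[Theorem 5]{DG} is
\begin{align*}
\rho_{\mathrm{DG}}(\Q)=\frac{2\alpha e^{-4D}}{p\,\kappa(\Q)^2},\qquad\alpha=\min_{\Vert\bu\Vert=\Vert\bv\Vert=1}\frac1n\sum_{i=1}^n(\bu^{\top}\x_i)^2(\bv^{\top}\x_i)^2,
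\end{align*}
where $D$ is the trace norm of the logarithm of the determinant-one multiple of $\T\T^{\top}$. In particular $e^D\geq\kappa(\A)$.

Let $\W$ attain the minimum in \eqref{eq:sigma}, with eigenvalues $\omega_j$ and orthonormal eigenvectors $\bu_j$. If $\hat\bu_j$ is the unit vector in the direction of $\Q^{*-1/2}\bu_j$, then $(\bu_j^{\top}\z_i)^2\geq(\hat\bu_j^{\top}\x_i)^2/\kappa(\Q^*)$. We write each variance as a sum over pairs, as in \cite{DG}, and use $\frac12\sum_{j,k}(\omega_j-\omega_k)^2=p$:
\begin{align*}
\sigma=\frac12\sum_{j,k}(\omega_j-\omega_k)^2\,\frac pn\sum_{i=1}^n(\bu_j^{\top}\z_i)^2(\bu_k^{\top}\z_i)^2\geq\frac{p^2\alpha}{\kappa(\Q^*)^2}.
\end{align*}
Finally, $\Q^*=\Q^{1/2}\T\T^{\top}\Q^{1/2}$ implies $\kappa(\Q^*)\leq\kappa(\Q)\kappa(\A)$. Therefore
\begin{align*}
\frac{\sigma}{p\,\kappa(\A)}\geq\frac{p\,\alpha}{\kappa(\Q)^2\kappa(\A)^3}\geq\frac{p^2}{2}\,\rho_{\mathrm{DG}}(\Q).
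\end{align*}

\end{document}
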